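# How precise can fast learning be? Strategic experimentation in almost complete networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper determines how precisely a society can learn in Wuggenig's (2015) game of strategic experimentation, in which reports travel one link per period. We take effort to be indivisible, allow a public lottery and any number of agents, and let the period length $\Delta$ vanish. The prior lies strictly between the single-agent and the myopic cut-off. In the complete network, the equilibrium probability of abandoning a good project stays bounded away from zero. Over all Nash equilibria of all networks of diameter at most $D$, for any fixed $D\ge2$, its infimum is $\exp\{-(1+o(1))\sqrt{2I/\Delta}\}$, where $I$ is an explicit integral. Mixed sequential equilibria on networks of diameter two attain this rate while giving every agent the full-information payoff in the limit. To approach that payoff, it suffices to delete at most one link per agent from a complete network.

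Key Words: Strategic Experimentation, Networks, Free-Riding, Mixed Strategies
JEL codes: C73, D83, D85

*"Make haste slowly."* Augustus, as reported by Suetonius

## 1 Introduction

Laboratories that share their results can all exploit a discovery as soon as one of them makes it. For the same reason, each would like the others to pay for the search, and a good project may be dropped too early. Slower communication weakens this temptation but postpones the use of what is found.

Wuggenig (2015) studies this conflict in an exponential bandit game where actions and outcomes are relayed through a network. She compares pure Markov equilibria of the complete network, the ring and the star, and finds a trade-off between the speed and the precision of learning. We ask how far her gains in precision can be pushed while news still travels quickly, if both the network and the equilibrium can be chosen.

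We keep her information structure. As in Hörner, Klein and Rady (2022) [HKR hereafter], each agent uses a single arm per period, a public lottery is available, and the period length $\Delta$ tends to zero. The number of agents may grow as it does. The prior is such that an isolated agent would experiment and a myopic one would not. Precision is measured by the *error probability*, the chance that a good risky arm never produces a breakthrough.

There are three findings. First, the error probability has a positive floor in the complete network. The same floor applies to pure equilibria in all networks of bounded diameter. Second, mixed equilibria on networks of diameter two lower it to
$$\exp\{-(1+o(1))\sqrt{2I/\Delta}\},$$
where $I$ is computed from the single-agent problem. Learning in these equilibria takes vanishing real time, so they improve precision at no limiting cost in speed. Third, neither the power of $\Delta$ nor the constant can be improved by any Nash equilibrium of any network with diameter $o(\Delta^{-1/2})$.

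The construction uses missing links to create private correlation. A few agents experiment at random, and certain patterns of their experiments call a large number of others into action. Each agent who is called has missed one piece of the pattern. She therefore assigns a small probability to a false alarm, in which only her own group was called. After a false alarm society is still optimistic enough to reward or punish her, and this pays for her experiment. False alarms use up optimism, however, which is the source of the lower bound.

The paper belongs to the literature started by Bolton and Harris (1999) and Keller, Rady and Cripps (2005). With conclusive breakthroughs and public payoffs, Heidhues, Rady and Strack (2015) [HRS hereafter] show that experimentation in discrete time stops at the single-agent cut-off. HKR restore efficiency for many payoff processes by dropping the Markov assumption. Yet for conclusive news and a fixed number of players, their best equilibrium still stops at that cut-off (their Theorem 1(iii)). Known remedies make outcomes private (HRS; Renault, Solan and Vieille, 2025) or let a designer withhold them (Bimpikis and Drakopoulos, 2014). In our construction, every action and outcome is known to everyone within two periods.

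The closest work on large networks is Board and Meyer-ter-Vehn (2024), where agents learn from their neighbors' successes. There, total information falls with density, learning is asymptotically perfect only below density thresholds, and welfare peaks at a second-best level. In our setting actions are relayed as well, and the first best is approached by networks that are complete except for a matching.

Several ingredients have precedents. Lehrer (1991) shows that imperfect monitoring lets players generate correlation themselves. Pooling a rare state with a common one to secure obedience is familiar from Rahman (2012) and Kremer, Mansour and Perry (2014), who use a mediator. Our rule for calling agents resembles strategies in Ebert's hat puzzle (Ebert, Merkle and Vollmer, 2003). To our knowledge, the equilibrium built from these ingredients and the matching lower bound are new.

Section 2 sets out the model and Section 3 the benchmarks. Section 4 gives the lower bound and Section 5 the network that attains it. Section 6 turns to welfare and Section 7 concludes. The Appendix contains the proofs.

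## 2 Model

### 2.1 The bandit problem

In each period $t=1,2,\dots$, each of $n$ agents uses either a safe arm ($\phi_i(t)=0$) or a risky arm ($\phi_i(t)=1$). The safe arm pays zero. The risky arms are all good, which has prior probability $p$, or all bad. A good arm has expected payoff $E_1>0$ and yields a breakthrough with probability $\pi$, independently across uses. A bad arm pays $E_0<0$ and never yields one. Payoffs are discounted by $\delta$ and normalized by $1-\delta$.

We fix $p,E_0,E_1$ and $\kappa>0$, set
$$\delta=1-\Delta,\qquad \delta\pi=\kappa\Delta,$$
and let $\Delta\to0$. The single-agent and myopic cut-offs are then independent of $\Delta$:
$$p^a=\frac{|E_0|}{|E_0|+(1+\kappa)E_1},\qquad p^m=\frac{|E_0|}{|E_0|+E_1}.$$
Unless stated otherwise, **we assume $p^a<p<p^m$**. With
$$\ell=\frac{(1-p)|E_0|}{pE_1},\qquad \rho=\frac{\ell}{1+\kappa},$$
this means $\rho<1<\ell$.

### 2.2 Network and information

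The network is undirected, connected and commonly known. Let $d$ be its distance function. A *move* is a pair $(i,t)$ of an agent and a period. Move $(i',s)$ *precedes* $(i,t)$, and $(i,t)$ *follows* $(i',s)$, if
$$t-s\ge\max\{1,d(i,i')\}.$$
This relation is transitive. As in Wuggenig (2015), an agent knows the actions and outcomes of exactly those moves that precede her current one. In addition, all agents see a public lottery at the start of each period. It has finitely many outcomes and is independent of everything else.

### 2.3 Payoffs and equilibrium concept

An agent who has heard of a breakthrough uses the risky arm forever. Any other use of it is an *experiment*. It suffices to describe behavior when no breakthrough has been heard of, so **all probabilities and expectations below refer to play in the bad state**, unless stated otherwise. Strategies may be mixed and history-dependent.

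The *count* $\nu_i(t)$ is the number of experiments that precede $(i,t)$. Put
$$q_j=(1-\pi)^j,\qquad c_j=\ell-q_j.$$
An observed history with $j$ failed experiments is $q_j$ times as likely in the good state as in the bad one. Agent $i$'s expected payoff is therefore $pE_1(1-L_i)$, where her *loss* is
$$L_i=\Delta\sum_{t\ge1}\delta^{t-1}\,\mathbb E\big[(1-\phi_i(t))\,q_{\nu_i(t)}+\phi_i(t)\,\ell\big].\tag{1}$$
At each information set she minimizes the corresponding continuation loss. The immediate cost of an experiment at count $j$ is $\Delta c_j$.

Let $N$ be the total number of experiments. The error probability is
$$\varepsilon=\mathbb E\,q_N,$$
and (1) gives $L_i\ge\varepsilon$ for every $i$. We write $\varepsilon_D(\Delta)$ for the infimum of $\varepsilon$ over all $n$, all networks of diameter at most $D$, all lotteries and all Nash equilibria.

The equilibria that attain our main bound are sequential. Beliefs cause no ambiguity: whoever sees an action also sees all the information on which it was based. The unique consistent belief about unseen moves is thus obtained by holding the seen actions fixed and running the strategies forward.

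## 3 The Single Agent and the Complete Network

### 3.1 The single agent

Let $k$ be the least $j$ with $q_j<\rho$. Then $\kappa q_j<c_j$ exactly when $j\ge k$, which is when the posterior is below $p^a$. The number $k$ is of order $1/\Delta$.

A single agent optimally experiments until her count is $k$ (Wuggenig, 2015, Section 3.1). Her loss from count $j$ is
$$A_j=\Delta\ell+\delta A_{j+1}\quad(j<k),\qquad A_j=q_j\quad(j\ge k).\tag{2}$$
It decreases in $j$ and is at most $q_j$. Solving (2) gives $A_j=A(q_j)+o(1)$ uniformly in $j\le k$, where
$$A(q)=\ell-(\ell-\rho)(\rho/q)^{1/\kappa}.$$
The constant in our main result is
$$I=\int_\rho^1\frac{A(q)}{q(\ell-q)}\,dq.\tag{3}$$
The ratio $A(q)/(\ell-q)$ is the single agent's value of learning the state divided by her flow cost of experimenting. So $I$ integrates this ratio over log-odds from $p^a$ to $p$.

The next lemma is the network version of the observation of HRS. It also holds for $p<p^a$, where $k=0$.

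**Lemma 1.** *On the path of a Nash equilibrium, no agent experiments when her count is at least $k$. Hence $N\le k+nD$ in a network of diameter at most $D$.*

Society can therefore go beyond $k$ experiments only if many agents act before hearing from one another.

### 3.2 Two benchmarks

**Proposition 1.** *(i) For complete networks, $\varepsilon_1(\Delta)\to(\ell-1)/\kappa>0$.*

*(ii) If $\Delta D\to0$, the infimum of $\varepsilon$ over pure Nash equilibria of networks of diameter at most $D$ has the same limit.*

When news travels quickly, a vanishing error probability thus needs both missing links and private randomization.

## 4 A Lower Bound for Networks of Small Diameter

For an experiment $e$, let $\nu(e)$ be the experimenter's count and $F(e)$ the number of experiments that follow $e$. An agent who skips $e$ can forfeit at most these $F(e)$ experiments and her own. The remaining ones cannot react to her.

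**Lemma 2.** *In a Nash equilibrium of a network of diameter at most $D$, every experiment $e$ on the equilibrium path satisfies*
$$\Delta c_{\nu(e)}\le\mathbb E\big[\,2D\Delta\pi\,(1+F(e))+A_{N-1-F(e)}\big],\tag{4}$$
*where the expectation is conditional on the agent's information and on her experimenting.*

A weighted sum of these constraints gives the bound.

**Proposition 2.** *If $D=o(\Delta^{-1/2})$, then*
$$\limsup_{\Delta\to0}\ \sqrt\Delta\,\ln\frac1{\varepsilon_D(\Delta)}\le\sqrt{2I}.$$

A rough calculation explains the square root. An experiment costs order $\Delta$, and the stake in a false alarm is of order one. Each experiment made in a false alarm can therefore support order $1/\Delta$ experiments in expectation. Only $k$ experiments can be spent on false alarms, so the total budget is of order $\Delta^{-2}$.

Suppose the budget is used for attempts to launch $Y$ simultaneous experiments. A launch misses a good arm with probability about $e^{-\pi Y}$. The probability that no launch ever occurs has an exponent of order $\Delta^{-2}/Y$. The two exponents balance at order $\Delta^{-1/2}$.

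## 5 The Blind-Spot Network

A *blind-spot network* has three kinds of agents: *leaders*, a group of $\bar m$ *workers* for each leader, and some *reserves*. All pairs are linked, except that no leader is linked to her own workers. The diameter is two. For $\bar m=1$, the network is complete except for a matching.

Play alternates between pauses and two-period *rounds*. Fix a large integer $M$. At the start of a round the lottery picks two *sides* of $K$ leaders each. Each picked leader experiments with a probability $\beta$ close to $M/K$, and we call such an experiment a *signal*. In the second period, a picked leader's group is *called* if it has seen exactly $2M$ signals on the opposite side and none on its own side. In a called group, $m\le\bar m$ workers experiment.

| Signals on the two sides | Groups called | Outcome |
|---|---|---|
| $2M$ and $0$ | all $K$ groups of the silent side | *burst* |
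| $2M$ and $1$ | the group of the lone signaller | *false alarm* |
| anything else | none | no call |

A called worker has not seen her own leader's action, so she assigns probability $\beta$ to a false alarm. If she works and the alarm is false, the rounds continue and a burst is likely to come soon. If she shirks, a long pause follows and holds her close to the single-agent payoff. Leaders are willing to mix because the probability of a burst peaks near $K\beta=M$. The numbers $K$, $\beta$ and $m$ vary with the number of past failures.

**Proposition 3.** *For every $\eta>0$ there is a constant $C$ with the following property. Let $\bar m=\bar m(\Delta)\ge1$ satisfy $\Delta\bar m\to0$. For all small $\Delta$, some blind-spot network with groups of size $\bar m$ and at most $C/\Delta$ leaders and reserves has a sequential equilibrium in which every agent's loss is at most $2\eta$.*

The construction leaves $m$ free in each round. Starting with large bursts and shrinking them as failures accumulate matches the lower bound. This is our main result.

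**Proposition 4.** *Let $p^a<p<p^m$, and let $D\ge2$ be fixed or, more generally, satisfy $D=o(\Delta^{-1/2})$. Then*
$$\lim_{\Delta\to0}\ \sqrt\Delta\,\ln\frac1{\varepsilon_D(\Delta)}=\sqrt{2I}.$$
*This rate is attained by sequential equilibria on blind-spot networks in which $\max_iL_i\to0$.*

The proof reaches any fixed fraction below one of this exponent with $O(\Delta^{-3/2})$ agents. By Lemma 1, no smaller order suffices when $D$ is fixed.

**Remark 1.** *The outcomes of these equilibria are also Nash equilibrium outcomes when effort is divisible, as in Wuggenig (2015), and the public lottery is retained. Our lower bounds are claimed only for indivisible effort.*

## 6 Welfare Analysis

An agent who knew the state would earn $pE_1$ in expectation. Lemma 1, Proposition 1 together with $L_i\ge\varepsilon$, and Proposition 3 with $\bar m=1$ give the following comparison. Links are costless.

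**Corollary 1.** *(i) If $p<p^a$, all Nash equilibrium payoffs are zero in every network.*

*(ii) If $p^a<p<p^m$, no agent in a complete network earns more than $pE_1\big(1-\frac{\ell-1}{\kappa}\big)+o(1)$ in any Nash equilibrium.*

*(iii) If $p^a<p<p^m$ and $\eta>0$, then for small $\Delta$ some network of $O(1/\Delta)$ agents, complete except for a matching, has a sequential equilibrium in which everyone earns at least $(1-\eta)pE_1$.*

As $p$ falls to $p^a$, the limiting bound in (ii) tends to zero, while the payoff in (iii) does not.

A small loss also means fast learning. In the good state, agent $i$ has heard of no breakthrough at the start of period $t$ with probability $\mathbb E\,q_{\nu_i(t)}$. By (1), this is at most $L_i/(1-\delta^t)$. In the equilibria of Proposition 4 it therefore vanishes at every fixed real time $t\Delta>0$.

### 6.1 Numerical example

Let $E_1=1$, $E_0=-1$, $\kappa=1$ and $p=0.4$. Then $p^a=1/3$, $p^m=1/2$ and $I=\frac34\ln2-\frac18$, so that $\sqrt{2I}\approx0.889$.

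| Structure | Least error probability as $\Delta\to0$ | Best limiting payoff |
|---|---|---|
| Single agent | $3/4$ | $0.025$ |
| Complete network | $1/2$ | $0.2$ |
| Bounded diameter, pure strategies | $1/2$ | $0.2$ |
| Diameter two, mixed strategies | $\exp\{-(1+o(1))\sqrt{2I/\Delta}\}$ | $0.4$ |

## 7 Discussion

A missing link delays news, and it also gives agents different knowledge of what others are about to do. With short periods the first effect becomes negligible. We have shown that the second is still enough to remove the limiting welfare loss from free-riding, and we have found the exact exponential rate of precision that it permits.

The results are asymptotic and concern the best equilibrium. They need a growing population and strategies that are not Markovian. We have not determined whether the optimal constant is attainable when only a matching is deleted, or what happens for diameters of order $\Delta^{-1/2}$ and larger.

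## A Appendix

All asymptotic terms refer to $\Delta\to0$ and are uniform in counts, networks and equilibria. They may depend on the fixed parameters, including $\eta$ and $M$.

For $j<k$, let $f(j)$ be the least $h$ with $\kappa q_h<c_j$. For $j\ge k$, let $f(j)=j$. If $j<k$, then $\kappa q_{k-1}\ge c_{k-1}\ge c_j$. Since $c_j$ increases, we obtain
$$k\le f(j+1)\le f(j)\quad(j<k),\qquad q_{f(j)}=\min\{q_j,c_j/\kappa\}+O(\Delta).\tag{A.1}$$
Note also that $c_0/\kappa<\rho$.

**Proof of Lemma 1.** At count $\nu$, playing safe forever gives a loss of at most $q_\nu$, and experimenting gives at least $\Delta\ell$. So the counts at which experiments occur on the path are bounded.

Take an experiment with the largest such count $\nu$. Any experiment following it would have a larger count, so almost surely none does. Switching to the safe arm forever saves $\Delta c_\nu$ now and costs at most $\delta\pi q_\nu=\Delta\kappa q_\nu$ later. Hence $\kappa q_\nu\ge c_\nu$, that is, $\nu<k$.

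If the $k$-th experiment takes place in period $t$, all counts are at least $k$ from period $t+D$ on. This bounds $N$. ∎

**Proof of Proposition 1.** Let $f(0)$ agents in a complete network experiment once and then stop. For small $\Delta$ we have $f(0)-1\ge k$, so not even a shirker wants to experiment later. Shirking does not pay, because $\kappa q_{f(0)-1}\ge c_0$. This pure equilibrium has $\varepsilon\to c_0/\kappa=(\ell-1)/\kappa$. It remains to prove the lower bounds.

(i) Given the history and the current lottery outcome, actions are independent. Call a period with count $j<k$ *busy* if its expected number of experiments exceeds $k-j+\Delta^{-2/3}$. As $k=O(1/\Delta)$, Chernoff's bounds give a number $\theta=o(\Delta)$ with two properties.

- In a busy period, the experiments of any $n-1$ agents fail to bring the count to $k$ with probability at most $\theta$.
- In any other period, conditional on some experiment occurring, the count ends above $k+2\Delta^{-2/3}+1$ with probability at most $\theta$. To see this, condition on the lowest-indexed experimenter.

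At most $k$ periods contain experiments. So, outside an event of probability $k\theta=o(1)$, a path with no busy period has $q_N\ge\rho-o(1)$.

In the first busy period, take an agent who experiments with positive probability, and let $X$ be the number of other experimenters. If $j+X\ge k$, nobody experiments afterwards. She does not prefer to play safe forever, so
$$\Delta c_j\le\delta\pi\,\mathbb E\,q_{j+X}+\theta.$$
Conditional on this history, $\mathbb E\,q_N\ge(1-\pi)\mathbb E\,q_{j+X}-\theta\ge c_0/\kappa-o(1)$. Together, the two cases give $\varepsilon\ge c_0/\kappa-o(1)$.

(ii) Let $\bar N$ be the largest value that $N$ takes with positive probability. We may assume $\bar N\ge1$. Consider an experimenter in a period that brings the total to $\bar N$. With pure strategies, the lottery history tells her this total, so she knows that no experiment will follow.

Playing safe forever saves her at least $\Delta c_0$. It costs at most $\Delta D\pi+\delta\pi q_{\bar N-1}$, since she hears of all other experiments within $D$ periods. Thus $\kappa q_{\bar N-1}\ge c_0-D\pi$, and $\varepsilon\ge q_{\bar N}\ge c_0/\kappa-o(1)$. ∎

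**Proof of Lemma 2.** Let $e$ occur at move $(i,t)$. Represent mixing by independent draws, one per move, and use the same draws when $i$ deviates. Call a move *outside* if it neither equals nor follows $(i,t)$. By transitivity, outside actions do not depend on what $i$ does from period $t$ on. There are $N^\circ=N-1-F(e)$ outside experiments. They all occur before period $t+D$, so $i$ knows of them by period $t+2D$.

Let $i$ play safe in periods $t,\dots,t+2D-1$ and then follow the single-agent plan for count $N^\circ$. She saves $\Delta c_{\nu(e)}$ in period $t$. In each of the next $2D-1$ periods, her count falls short of its equilibrium value by at most $1+F(e)$. Her loss in each of them therefore rises by at most $\Delta\pi(1+F(e))$. From period $t+2D$ on, her loss is at most $A_{N^\circ}$, while her equilibrium loss is nonnegative. The deviation is unprofitable, which gives (4). ∎

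**Proof of Proposition 2.** Fix $\eta\in(0,1/2)$ and an equilibrium.

*Step 1: weights.* Put $\gamma_j=A_j/(\Delta c_j)$ for $j<k$. For $j\le k$, put
$$y_j=\Big(\frac\eta\Delta+2\pi\sum_{h=j}^{k-1}\gamma_h\Big)^{1/2},\qquad w_j=\frac{e^{-y_j}}{y_j}.$$
Each $\gamma_j$ is of exact order $\Delta^{-1}$, and each $y_j$ is of exact order $\Delta^{-1/2}$. Since $q_j-q_{j+1}=\pi q_j$, a Riemann sum gives $\Delta y_0^2\to2I+\eta$. Moreover,
$$y_j-y_{j+1}=\frac{2\pi\gamma_j}{y_j+y_{j+1}}\ge\frac{\pi\gamma_j}{y_j}.$$
So $w_{j+1}/w_j$ exceeds one by at least order $\sqrt\Delta$. By (2), $\gamma_{j+1}/\gamma_j\ge1-O(\Delta)$. Hence $w_j\gamma_j$ increases in $j$ for small $\Delta$. The last display also gives
$$\pi w_j\gamma_j\le e^{-y_j}(y_j-y_{j+1})\le e^{-y_{j+1}}-e^{-y_j},$$
and therefore $\sum_{h<j}w_h\gamma_h\le w_jy_j/\pi$.

*Step 2: double counting.* Fix a path and an experiment $e'$. List the $\nu(e')$ experiments preceding it chronologically, numbering them from zero. By transitivity, the one numbered $h$ has count at most $h$. Summing over all pairs in which $e$ precedes $e'$, and using Step 1, we obtain
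$$\sum_ew_{\nu(e)}\gamma_{\nu(e)}F(e)\le\frac1\pi\sum_{e'}w_{\nu(e')}\,y_{\nu(e')}.\tag{A.2}$$

*Step 3: a bound on each path.* Define
$$Z=\sum_ew_{\nu(e)}\left[1-\frac{2D\pi(1+F(e))}{c_{\nu(e)}}-\frac{A_{N-1-F(e)}}{\Delta c_{\nu(e)}}\right].$$
Each experimenter knows $\nu(e)$, and $N$ is bounded. Summing (4) over moves thus gives $\mathbb EZ\le0$.

Let $W=\sum_ew_{\nu(e)}$ and $x=(1-\eta)^2\pi N$. By (A.2), the first fraction contributes in total at most
$$\frac{2D\pi}{c_0}\Big(1+\frac{y_0}{\pi\min_j\gamma_j}\Big)W=O(D\sqrt\Delta)\,W\le\frac\eta2W.$$
The second fraction is at most $\gamma_{\nu(e)}$, because $N-1-F(e)\ge\nu(e)$.

If $\pi N<y_k$, it follows that $Z\ge-Nw_k\max_j\gamma_j\ge-O(\Delta^{-2})e^{-x}$.

Now let $\pi N\ge y_k$. If $F(e)<(1-\eta)N$, the second fraction is at most $(1-\pi)^{\eta N-1}/(\Delta c_0)$, which is below $\eta/2$ for small $\Delta$. Otherwise it is at most $\gamma_{\nu(e)}F(e)/((1-\eta)N)$. Applying (A.2) again,
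$$Z\ge(1-\eta)\sum_ew_{\nu(e)}\Big(1-\frac{y_{\nu(e)}}x\Big).$$
A summand is negative only if $y_{\nu(e)}>x$, and it is then at least $-e^{-x}/x$. So $Z\ge-Ne^{-x}/x=-O(\Delta^{-1})e^{-x}$. If $x\ge y_0+1$, every summand is at least $w_0/(y_0+1)$.

In sum, there is a constant $C$ such that $Z\ge-C\Delta^{-2}e^{-x}$ on every path, and $Z\ge\Delta e^{-y_0}/C$ whenever $x\ge y_0+1$.

*Step 4: conclusion.* From $\mathbb EZ\le0$ we get
$$\Pr(x\ge y_0+1)\le C^2\Delta^{-3}e^{y_0}\,\mathbb Ee^{-x}.$$
Markov's inequality gives $\Pr(x<y_0+1)\le e^{y_0+1}\mathbb Ee^{-x}$. Adding the two yields $\mathbb Ee^{-x}\ge\Delta^3e^{-y_0}/C'$ for a constant $C'$.

Finally, $q_N=e^{-sx}$ with $s=-\ln(1-\pi)/((1-\eta)^2\pi)\ge1$. By Jensen's inequality, $\varepsilon\ge(\Delta^3e^{-y_0}/C')^s$. Thus
$$\limsup\sqrt\Delta\,\ln(1/\varepsilon_D)\le\frac{\sqrt{2I+\eta}}{(1-\eta)^2}.$$
Let $\eta\to0$. ∎

**Proof of Proposition 3.**

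*Step 1: parameters.* Put $\bar q=\rho+2\kappa\eta$. We may take $\eta$ so small that
$$\bar q+\eta<1,\qquad3\eta<\rho,\qquad(2+\kappa)\eta<c_0.$$
Choose an integer $M\ge1$ with
$$e^{-M\kappa\eta/(2\ell)}\le\eta/2,\qquad M\big(e^{1/((1+\eta)M)}-1\big)<1.\tag{A.3}$$
Let $G$ be the continuous function that equals $\min\{q,(\ell-q)/\kappa\}$ for $q\le\bar q$, equals $\eta$ for $q\ge\bar q+\eta$, and is affine in between. On $[\bar q,1]$ we have $\eta\le G\le\rho-2\eta$, and hence
$$R(q):=A(q)-\eta-G(q)\ge\eta.$$
Let $\bar\jmath$ be the least $j$ with $q_j\le\bar q$. Then $k-\bar\jmath$ is of order $1/\Delta$. For $j<\bar\jmath$, choose **any** $m_j\in\{1,\dots,\bar m\}$ and set
$$K_j=\Big\lceil\frac{M\,R(q_j)}{(1+\eta)\Delta c_j}\Big\rceil,\qquad\omega_j=q_j(1-\pi)^{K_jm_j}.$$
By (A.3), $\omega_j\le\eta/2$. The network has $2\max_jK_j$ leaders and $\lceil4\ell f(0)/\eta\rceil$ reserves.

We shall use the loss levels
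$$B_j=(1-\delta^2)q_j+\delta^2q_{f(j)},\qquad P_j=\max\{B_j,A_j-\eta\},\qquad G_j=\begin{cases}G(q_j)&j<\bar\jmath,\\B_j&j\ge\bar\jmath.\end{cases}$$
By (A.1), $G_j=G(q_j)+o(1)$ for all $j$. For $j<k$ and small $\Delta$,
$$B_j\le B_{j+1}+2\Delta\pi,\qquad P_j\le\Delta(\ell-\eta)+\delta P_{j+1}.\tag{A.4}$$
The first inequality follows from (A.1). The second follows from (2) if $P_j=A_j-\eta$. If $P_j=B_j$, it follows from the first, since $B_j\le1$ and $1+2\pi\le\ell-\eta$.

*Step 2: the plan.* The state of the plan is determined by the full history and the lottery. Its argument is the total number of past experiments. Agents not mentioned are asked to play safe. Play starts in Pause$(0)$.

- **Pause$(j)$.** Nobody experiments. If $j<\bar\jmath$, the next state is Signal$(j)$ with probability $z_j$ and Pause$(j)$ otherwise. If $j\ge\bar\jmath$, it is Final$(j)$.
- **Signal$(j)$.** Two disjoint sides of $K_j$ leaders are drawn uniformly. Each drawn leader signals with probability $\beta_j$. The next state is Work.
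- **Work.** In each group called under the rule of Section 5, the first $m_j$ workers experiment. The next state is Pause at the new total.
- **Final$(j)$.** A team of $f(j)-j$ reserves is drawn uniformly and experiments. The next state is Pause$(f(j))$.
- **Punish$(j)$.** Nobody experiments. The next state is Final$(j)$ with probability $z'_j$ and Punish$(j)$ otherwise.

A *violation* is an action that the current state does not allow. After a violation, the next state is Punish at the new total. There is one exception. Suppose that $j<k=f(j)$ and that the only violation in Final$(j)$ is one member's shirking. Then the next state is Final$(k-1)$ with that member as the team. This team has the right size, since (A.1) gives $f(k-1)=k$.

For small $\Delta$, a false alarm ends at a total of at most $\bar\jmath+2M+\bar m<k-1$. A burst ends above $k+\bar m+1$, since $\omega_j\le\eta/2<\rho$. Once the total is at least $k$, nobody is asked to experiment again.

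*Step 3: the probabilities.* Suppose everyone obeys the plan. The *baseline loss* of a state is the continuation loss of an observer who sees every move after one period and never experiments. Every agent's loss is at least the baseline.

For $j\ge\bar\jmath$, Pause$(j)$ has baseline $B_j=G_j$. The baseline of Punish$(j)$ moves continuously from $q_j$ to $B_j$ as $z'_j$ goes from 0 to 1. We choose $z_j'$ so that it equals $P_j$.

For $j<\bar\jmath$ we choose $z_j$ and $\beta_j$ by downward induction, so that Pause$(j)$ has baseline $G_j$ and drawn leaders are indifferent. Try $\beta=\mu/K_j$ with $|\mu-M|\le1/2$. By the Poisson approximation, a burst has probability $b(\mu)+o(1)$, where
$$b(\mu)=2e^{-2\mu}\mu^{2M}/(2M)!$$
is bounded away from zero. The expected number of signals is bounded, and $\pi\bar m\to0$. So, given baselines $G_{j'}$ at all states Pause$(j')$ with $j'\ge j$, Signal$(j)$ has baseline
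$$S=b(\mu)\,\omega_j+(1-b(\mu))\,G_j+o(1).$$
Thus $G_j-S$ is positive and bounded away from zero. Set
$$z_j=\frac{\Delta(q_j-G_j)}{\delta(G_j-S)}\in(0,1).$$
Then $G_j=\Delta q_j+\delta[z_jS+(1-z_j)G_j]$. The discounted recursion for the baseline has a unique solution, so Pause$(j)$ has baseline $G_j$.

An agent's loss exceeds the baseline only in periods in which she experiments or has missed an experiment. This adds at most $3\Delta\ell$ per round and $\Delta\ell$ for Final. Each round is a burst with probability bounded away from zero, so the total excess is $O(\Delta)$.

If a drawn leader stays silent, a burst has probability $b(\mu)+o(1)$. If she signals, a burst needs $2M-1$ further signals on her side and none on the other. This has probability $b(\mu)M/\mu+o(1)$. Her loss from signalling minus her loss from silence is therefore
$$b(\mu)\,(G_j-\omega_j)\,(1-M/\mu)+o(1).$$
The exact difference is continuous in $\mu$ and, by symmetry, is the same for all drawn leaders. As $G_j-\omega_j\ge\eta/2$, it has a zero at some $\mu=M+o(1)$. This zero defines $\beta_j$, and
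$$\beta_j=(1+\eta+o(1))\,\Delta c_j/R(q_j).\tag{A.5}$$

We need a finer bound on the excess in Punish$(j)$, and in Pause$(j)$ for $j\ge\bar\jmath$. An agent's count is never more than $\bar m$ below the total, and everyone sees the reserves. A reserve is drawn for Final with probability at most $\eta/(4\ell)$. In these states, therefore,
$$\text{loss}\le\text{baseline}+\Delta\eta/4+o(\Delta).\tag{A.6}$$

*Step 4: strategies.* Agents use the following rule. Reconstruct the state on the assumption that non-neighbors committed no violation in the previous period, and do what that state asks. A worker cannot tell whether her leader has just signalled, but what Work asks of her does not depend on this.

An agent can be misled only by missing a violation of a leader or worker. The true state is then Punish, so her error matters only if she experiments. Reserves miss nothing. A worker who believes she is called has a drawn leader, who cannot have violated the plan. This leaves one possibility. A worker violates Pause$(j)$ with $j<\bar\jmath$, and her leader, believing the next state to be Signal, experiments with probability $\beta_j=O(\Delta)$. We call this a *stray signal*. The plan treats it as a violation.

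A *deviation* is an action to which the rule gives probability zero. An information set is *regular* if it does not reveal two deviations in the same period. We impose the rule at regular information sets.

At a regular information set, an agent knows that all moves of the previous period were made at regular information sets. She therefore believes that the unseen ones followed the rule. Whichever action she takes now, she expects all later information sets to be regular. So her incentives do not depend on behavior elsewhere. Steps 5 and 6 rule out one-shot deviations at regular information sets.

*Step 5: agents asked to experiment.* Drawn leaders are indifferent by Step 3.

Consider a called worker in a round that began at total $j$. In a burst, shirking gains her at most $\Delta(c_j+o(1))$. With probability $\beta_j$ the alarm is false. Working then gives a loss of $G(q_j)+o(1)$, and shirking gives at least $A(q_j)-\eta-o(1)$. By (A.5), shirking raises her expected loss by at least
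$$\beta_j(R(q_j)-o(1))-\Delta(c_j+o(1))=\Delta c_j(\eta-o(1))>0.$$

A team member in Final$(j)$ has loss $\Delta\ell+\delta q_{f(j)}$. If $f(j)>k$, shirking gives $\Delta q_j+\delta q_{f(j)-1}$. This is no smaller, because $\kappa q_{f(j)-1}\ge c_j$. If $f(j)=k$, obeying gives $A_{k-1}$ and shirking gives $\Delta q_j+\delta A_{k-1}$. This is no smaller, because $A_{k-1}\le q_{k-1}\le q_j$.

*Step 6: agents asked to play safe.* Let $\nu$ be the agent's count. If $\nu\ge k$, nobody else will experiment whatever she does. An experiment then gains at most $\delta\pi q_\nu-\Delta c_\nu<0$.

Let $\nu<k$, and let $\Gamma$ be her gain from experimenting, conditional on the true history so far. First suppose that the true total $j$ is below $k$. There are five cases.

(a) *Final$(j)$.* Only reserves can have experimented in the previous period, so $\nu=j$. Then $\Gamma=\delta\pi q_{f(j)}-\Delta c_j<0$.

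(b) *Punish$(j)$, or Pause$(j)$ with $j\ge\bar\jmath$.* If there is no stray signal in this period, (A.6) bounds her loss from obeying by $P_j+\Delta\eta/4+o(\Delta)$. Experimenting gives at least $\Delta\ell+\delta P_{j+1}$, which is at least $P_j+\Delta\eta$ by (A.4). A stray signal has probability $O(\Delta)$. Conditional on it, she gains at most $\delta(P_{j+1}-P_{j+2})+O(\Delta)$, which is $O(\Delta)$ by (A.4). Hence $\Gamma\le-3\Delta\eta/4+o(\Delta)$.

(c) *Pause$(j)$ or Signal$(j)$ with $j<\bar\jmath$, or Work ending at a total below $\bar\jmath$.* Obeying gives at most $G(q_j)+o(1)$. Experimenting leads to Punish and gives at least $A(q_j)-\eta-o(1)$. Hence $\Gamma\le-\eta+o(1)$.

(d) *Work ending at a total $j'$ with $\bar\jmath\le j'<k$.* By (A.6), her continuation loss is at most $B_{j'}+\Delta\eta/4+o(\Delta)$ if she obeys. It is at least $P_{j'+1}\ge B_{j'}-2\Delta\pi$ if she experiments. Hence $\Gamma\le-\Delta(c_0-\eta/4)+o(\Delta)$.

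(e) *Work with a burst.* Nobody experiments afterwards in either case. Hence $\Gamma\le-\Delta c_0+\delta\pi(\eta/2+o(1))$.

In cases (b) to (e), $\Gamma\le-\Delta\eta/2$ for small $\Delta$.

It remains to treat an agent with $\nu<k$ who gives positive probability to a true total of at least $k$. After a burst her own count would be at least $k$. False alarms and stray signals leave the total below $k$, even with one additional deviation. So she is a worker, $\nu=k-1$, and the previous state was Signal.

With probability $O(\Delta)$ her leader has signalled. Nobody else then experiments again, and $\Gamma\le\delta\pi$. Otherwise she is in case (b) or (d). Her expected gain is at most $-\Delta\eta/2+O(\Delta^2)<0$.

*Step 7: the remaining information sets.* There are countably many non-regular information sets without a breakthrough. At each, the gain from a one-shot deviation is continuous in the behavior profile in the product topology. This follows from discounting and the description of beliefs in Section 2.3. The fixed-point theorem of Fan (1952) and Glicksberg (1952), applied to the one-shot best replies at these sets, gives behavior from which no one-shot deviation pays.

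By Step 4, this choice leaves Steps 5 and 6 intact. With consistent beliefs and discounting, the absence of profitable one-shot deviations implies sequential rationality (see Hendon, Jacobsen and Sloth, 1996). We thus have a sequential equilibrium. Its path obeys the plan, so every agent's loss is $G_0+O(\Delta)=\eta+O(\Delta)$. ∎

**Proof of Proposition 4.** By Proposition 2, only attainment needs proof. Use the preceding construction, and define
$$\Phi(q)=\int_{\bar q}^{\max\{q,\bar q\}}\frac{R(u)}{u(\ell-u)}\,du,\qquad v(q)=\frac1{1+\eta}\sqrt{\frac{2(\Phi(q)+\eta)}\Delta},\qquad m_j=\Big\lceil\frac{v(q_j)}{\pi K_j}\Big\rceil.$$
Each $m_j$ is of exact order $\Delta^{-1/2}$, so $\bar m=\max_jm_j$ is admissible. Let $e_j$ be the expectation of $q_N$ starting from Pause$(j)$. We claim that
$$e_j\le\psi_j:=\exp\{v(\bar q)-v(q_j)\}.\tag{A.7}$$
For $j\ge\bar\jmath$ this holds because $\psi_j=1$.

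Let $j<\bar\jmath$ and assume the claim for larger totals. A round eventually takes place, since $z_j>0$. Let $j'$ be the total at its end. Put $T=q_{j'}/\psi_j$ if it is a burst and $T=\psi_{j'}/\psi_j$ otherwise. We show that $\mathbb ET\le1$.

The function $v$ is constant below $\bar q$. Above $\bar q$,
$$q\,v'(q)=\frac{R(q)}{(1+\eta)^2\Delta(\ell-q)\,v(q)}.$$
In particular, one experiment lowers $v$ by at most $C\sqrt\Delta$, for a constant $C$. There are three outcomes.

- In a burst, $q_{j'}\le e^{-\pi K_jm_j}\le e^{-v(q_j)}$. So $T\le e^{-v(\bar q)}=o(1)$.
- If $J$ leaders signal and no group is called, then $T\le e^{C\sqrt\Delta J}$. As $J$ is binomial with bounded mean, $\mathbb E[e^{C\sqrt\Delta J}-1]=o(1)$.
- In a false alarm, $\ln(q_j/q_{j'})=(1+o(1))\pi m_j=(1+o(1))v(q_j)/K_j$. The formulas for $qv'(q)$ and $K_j$ give $\ln T\le1/((1+\eta)M)+o(1)$.

A burst has probability $b(M)+o(1)$. A false alarm is $K_j\beta_j/(1-\beta_j)=M+o(1)$ times as likely. Therefore
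$$\mathbb ET\le1-b(M)+b(M)\,M\big(e^{1/((1+\eta)M)}-1\big)+o(1),$$
which is below one for small $\Delta$ by (A.3).

Now $e_j=\mathbb E\,e_{j'}$, and $e_{j'}=q_{j'}$ after a burst. The induction hypothesis gives $e_j-\psi_j\le\Pr(j'=j)(e_j-\psi_j)$. Since $\Pr(j'=j)<1$, (A.7) follows.

Taking $j=0$, we obtain
$$\sqrt\Delta\,\ln\frac1\varepsilon\ge\frac{\sqrt{2(\Phi(1)+\eta)}-\sqrt{2\eta}}{1+\eta}.$$
On $[\bar q+\eta,1]$ we have $R=A-2\eta$, so $\Phi(1)\to I$ as $\eta\to0$. Let $\eta$ tend to zero sufficiently slowly with $\Delta$. The rate then tends to $\sqrt{2I}$, and $\max_iL_i\le2\eta\to0$. ∎

**Proof of Remark 1.** With divisible effort, (1) holds with $q_{\nu_i(t)}$ replaced by the product of $1-\pi\phi$ over the preceding moves. Extend the strategies as follows: anyone who has heard of a fractional effort plays safe until she hears of a breakthrough.

Consider a deviator's first fractional effort. No other agent experiments at a move following it, and actions at the remaining moves do not depend on her behavior from then on. She thus faces exogenous information. Her loss is continuous in her contingent efforts and affine in each of them, so some continuation with efforts in $\{0,1\}$ does at least as well against this information.

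That continuation is available in the game with indivisible effort. There it does no worse, because additional experiments by others can only lower her loss. Hence no deviation is profitable. ∎
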